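\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep,leftmargin=18pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Removing the Bias Penalty from Conformal Prediction Intervals under Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metrics computed from reconstructed medical images are often biased, and bias can lengthen Conformal Prediction (CP) intervals. Cheung et al.\ proved that a bias $b$ adds at most $2|b|$ to a symmetric interval. We remove this term. Our intervals are unaffected by bias and, on every dataset, are no longer than the symmetric interval under the most favorable bias in hindsight. Suppose that the symmetric interval may exclude $m$ of $n$ calibration points. For the shortest such interval we find the exact worst-case distribution of the number of misses among $\ell$ exchangeable test points, for every $\ell$. The result covers quantile-based scores and extends to several metrics. When only one test point is exchangeable with the calibration data, every deterministic, permutation-invariant rule with our length guarantee doubles the nominal miscoverage in the worst case. We avoid the doubling with a randomized rule whose miscoverage is at most $(m+8\sqrt m+40)/(n+1)$, and show that the order $\sqrt m$ is optimal.
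\end{abstract}

\section{Introduction}

Clinicians often act on a few numbers extracted from an image, such as organ volumes and radiation doses. Conformal Prediction (CP) attaches intervals to these numbers, assuming only that calibration and test cases are exchangeable~\cite{vovk,lei}. The two endpoints can be adjusted by a common amount (symmetric) or separately (asymmetric)~\cite{linusson,romano}. Cheung et al.~\cite{cheung} studied how an additive bias $b$ affects this choice for absolute residual ($L_1$) and conformalized quantile regression (CQR) scores. They proved that the lengths satisfy
\begin{equation}\label{eq:source}
L_{sym}^b\le L_{sym}^0+2|b|,\qquad L_{asym}^b=L_{asym}^0,
\end{equation}
and deduced a necessary condition for the asymmetric interval to be shorter. Thus one formulation can suffer from bias, while the other carries no guarantee relative to $L_{sym}^0$. We ask for a bias-independent interval with
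\begin{equation}\label{eq:goal}
L\le \min_{b\in\R}L_{sym}^{b}\quad\text{on every dataset},
\end{equation}
and study how much coverage this costs.

The closest earlier result is due to Frey~\cite{frey}. For an i.i.d.\ scalar sample, he calculated the worst-case coverage of the shortest interval containing a given number of observations, with a large-sample loss of about $1.12\sqrt{\alpha/n}$ at miscoverage level $\alpha$; see also~\cite{dibucchianico}. This handles one metric with $L_1$ scores and independent data. It does not handle exchangeable data, or CQR, whose two scores are not functions of a single residual. Bounds from scenario optimization~\cite{campi} and uniform convergence~\cite{yang,gao,lebars} allow more general sets but also assume independence. Under exchangeability, Srinivas~\cite{srinivas} matches the best fixed interval with high probability at a coverage loss of $O(\sqrt{\log n/n})$. Other methods retain coverage by enlarging the selected set~\cite{liang}, stabilizing the selection~\cite{hegazy}, prescribing how points are discarded~\cite{lutzow}, or allocating the tails before calibration~\cite{wang}. They do not provide~\eqref{eq:goal}.

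We prove the following.
\begin{enumerate}
\item The bound in~\eqref{eq:source} can be replaced by an identity, which gives a necessary and sufficient condition for the asymmetric interval to be shorter (Prop.~\ref{prop:length}).
\item The misses of the shortest interval have an explicit worst-case law for any number of exchangeable test points. The upper bound holds for arbitrary scores and several metrics (Thm.~\ref{thm:exact}).
\item With one test point, deterministic permutation-invariant rules satisfying~\eqref{eq:goal} double the worst-case miscoverage (Prop.~\ref{prop:lower}). A randomized rule loses only $O(\sqrt{\alpha/n}+1/n)$, which is the optimal order (Thm.~\ref{thm:random}).
\end{enumerate}
The first statement is elementary, and the two theorems are the main results. The last one needs no assumption beyond those of~\cite{cheung}.

\section{Background: Split CP}

Consider $n$ calibration cases with predictions $\hat Y_i$ and ground truths $Y_i$. Following~\cite{cheung}, a metric has a lower score $f_{lo}(\hat Y_i)-Y_i$ and an upper score $Y_i-f_{hi}(\hat Y_i)$. The functions $f_{lo},f_{hi}$ are translation equivariant: they are the identity for $L_1$ and quantiles for CQR. Adjustments $q_{lo},q_{hi}$ give the interval $[f_{lo}(\hat Y)-q_{lo},\,f_{hi}(\hat Y)+q_{hi}]$. Its length is the upper endpoint minus the lower one, and it is empty if this is negative.

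We allow $p$ metrics and collect their $d=2p$ scores in a vector $Z_i\in\R^d$. The setting of~\cite{cheung} is $p=1$. An adjustment $q\in\R^d$ gives a box of $p$ intervals, of total length $L_0+\sum_jq_j$, where $L_0$ is the unadjusted total length at the test point. We say that $q$ \emph{rejects} $Z_i$ if $Z_{ij}>q_j$ for some $j$. This happens exactly when the box for case $i$ misses $Y_i$.

Fix an integer budget $0\le m<n$. For $p=1$, the symmetric formulation sets both adjustments to the $(n-m)$-th smallest of the numbers $\max(Z_{i1},Z_{i2})$, $i\le n$. If $Z_1,\dots,Z_{n+1}$ are exchangeable, its miscoverage is at most $\alpha=(m+1)/(n+1)$~\cite{vovk,lei}. Throughout, $L_{sym}^b$ refers to this budget.

We also use two classical facts about partial sums.

\begin{lemma}\label{lem:walk}
Let $S_0=0$ and $S_a=X_1+\dots+X_a$.
\begin{enumerate}[label=(\alph*)]
\item If $X_1,\dots,X_m$ are exchangeable and integrable, then $\E\max_{0\le a\le m}S_a=\sum_{a=1}^m\E S_a^+/a$.
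\item If the $X_i$ are i.i.d.\ with mean $-\lambda<0$ and variance $1$, then $\E\sup_{a\ge0}S_a\le1/(2\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Kac's formula~\cite{kac,spitzer}, and part (b) is Kingman's inequality~\cite{kingman}.
\end{proof}

\section{Theoretical Analysis}

Let $\hat Y_i^b=\hat Y_i^0+b$ with $b\in\R^p$. The bias leaves $L_0$ unchanged and translates every score vector by $(b_1,-b_1,\dots,b_p,-b_p)$, whose coordinates sum to zero.

Let $q^*$ minimize $\sum_jq_j$ among adjustments that reject at most $m$ calibration points. Every minimizer is the coordinatewise maximum of some $n-m$ score vectors, and we take the lexicographically first. We call its box the \emph{shortest box} and write $L_*$ for its total length. Since $q^*$ translates with the scores, $L_*$ does not depend on $b$.

\begin{proposition}\label{prop:length}
Let $p=1$. For each set $I$ of $n-m$ calibration points, let $u_I$ and $v_I$ be the largest lower and upper scores in $I$ at $b=0$. Put $L_I=L_0+u_I+v_I$ and $\beta_I=(v_I-u_I)/2$. Then
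\[
L_{sym}^b=\min_I\big(L_I+2|b-\beta_I|\big),\qquad L_*=\min_{b\in\R}L_{sym}^b.
\]
Moreover, $L_{asym}^b\le L_{sym}^b$ if and only if $2|b-\beta_I|\ge L_{asym}^0-L_I$ for every $I$.
\end{proposition}
\begin{proof}
The symmetric adjustment equals $\min_I\max(u_I+b,v_I-b)$, and $2\max(u_I+b,v_I-b)=u_I+v_I+2|b-\beta_I|$. This gives the first identity. Minimizing over $b$ gives $\min_IL_I=L_*$. The last claim follows from the first identity and $L_{asym}^b=L_{asym}^0$.
\end{proof}

Call a rule \emph{tight} if it always returns a box of total length at most $L_*$. For $p=1$ this is~\eqref{eq:goal}. A rule sees only the biased predictions, so tightness is equivalent to the first bound in~\eqref{eq:source} with $2|b|$ deleted, for all $\hat Y^0$ and $b$.

\medskip\noindent\textbf{Separating the tails.}
The difficulty in bounding coverage is that a case can be extreme in several scores at once. We compare with a configuration in which the tails are disjoint. The idea of replacing shared items by private ones comes from clutter percolation~\cite{mcdiarmid}.

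Given $d$ lists of items, a \emph{tail set} is a union of $d$ prefixes, one from each list and possibly empty. If list $j$ sorts $N$ score vectors by decreasing $j$-th coordinate, with ties broken arbitrarily, then the set rejected by any $q$ is a tail set.

Start with $d$ orderings of the same $N$ \emph{old} items. Append $N$ \emph{new} items to each list, with no new item in two lists. Then move the new items to the front by a finite sequence of \emph{exchanges}, each of which swaps an old item with a new item immediately behind it in one list. Tail sets of size at most $N$ contain only old items at the start, and only new items at the end.

Give the items real weights $w$ and write $w(O)=\sum_{i\in O}w_i$. For a $\{0,1\}$-valued function $\psi$ that is nondecreasing in its second argument, define
\[
\phi(w)=\max\{\psi(|O|,w(O)):O\text{ is a tail set},\ |O|\le N\}.
\]

\begin{lemma}\label{lem:exchange}
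Let $\phi$ and $\phi'$ be this function before and after an exchange of an old item $a$ with a new item $f$. Let $w^\tau$ be $w$ with the weights of $a$ and $f$ interchanged. Then
\[
\delta(w):=\phi'(w)+\phi'(w^\tau)-\phi(w)-\phi(w^\tau)\ge0\quad\text{for all }w.
\]
\end{lemma}
\begin{proof}
Let $O$ be a tail set before the exchange, and let $\tau$ transpose $a$ and $f$. We claim that $O$ or $\tau O$ is a tail set afterwards. The same prefix lengths still produce $O$, unless the prefix of the modified list ended at $a$. In that case, if another prefix contains $a$, shortening the modified prefix by one produces $O$. If no other prefix contains $a$, the same lengths produce $\tau O$.

The claim shows that $\phi(w)+\phi(w^\tau)\ge1$ implies $\phi'(w)+\phi'(w^\tau)\ge1$. It remains to treat $\phi(w)=\phi(w^\tau)=1$. By symmetry assume $w_a\le w_f$, and let $O$ witness $\phi(w)=1$. Since $f$ lies behind $a$ and is in no other list, $f\in O$ implies $a\in O$. Hence $w^\tau(O)\ge w(O)$. Both $O$ and $\tau O$ therefore have $\psi=1$ under both weightings, and the claim gives $\phi'(w)=\phi'(w^\tau)=1$.
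\end{proof}

\noindent\textbf{Exact coverage of the shortest box.}
Assume $d(m+1)<n$. For $g\in[0,\infty)^{n+1}$, label $d(m+1)$ of its coordinates as $g_{j,r}$, with $1\le j\le d$ and $0\le r\le m$. Set
\[
H(g)=\max_{\mu_1+\dots+\mu_d=m}\ \sum_{j=1}^d\sum_{r=0}^{\mu_j}g_{j,r},
\]
where the $\mu_j$ are nonnegative integers. Let $G$ be uniform on the $\binom{n+\ell}{n}$ vectors of $n+1$ nonnegative integers with sum $\ell$.

\begin{theorem}\label{thm:exact}
Let $d(m+1)<n$ and $\ell\ge1$, and let $Z_1,\dots,Z_{n+\ell}\in\R^d$ be exchangeable. Let $\hat q$ be any data-dependent adjustment that rejects at most $m$ of the first $n$ points, and let $K$ be the number of the last $\ell$ points that it rejects. Then
\begin{equation}\label{eq:exact}
\Prob[K\ge t]\le\Prob[H(G)\ge t]\qquad\text{for all }t.
\end{equation}
If $p=1$, or if $d(m+\ell+1)\le n+\ell$, there are exchangeable data with $L_1$ scores for which the shortest box attains equality for all $t$.
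\end{theorem}
\begin{proof}
Put $N=n+\ell$ and fix an integer $1\le t\le\ell$. We bound the probability that some $q$ rejects at most $m$ calibration points and at least $t$ test points. By exchangeability, we may fix the $N$ score vectors and choose the test points as a uniformly random $\ell$-subset. Form the $d$ sorted lists. Give weight $0$ to calibration points and $1$ to test points, and take $\psi(s,y)=\mathbf 1\{y\ge t,\ s-y\le m\}$. Let $\phi_{\rm start}$ and $\phi_{\rm end}$ be the function $\phi$ before and after all exchanges. The event of interest implies $\phi_{\rm start}=1$.

\emph{Step 1: a linear functional.} Let $\E_u$ denote expectation when all old and new items receive independent Bernoulli($u$) weights. For a function $F$ of the weights, define
\[
\Lambda F=[u^\ell]\ (1-u)^{-(n+1)}\,\E_uF,
\]
where $[u^\ell]$ extracts a power series coefficient. If $F$ is the indicator that $x$ specified items have weight $0$ and $y$ other specified items have weight $1$, then
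\begin{equation}\label{eq:cylinder}
\Lambda F=[u^{\ell-y}]\ (1-u)^{x-n-1}.
\end{equation}
This is nonnegative when $x\le n+1$. If $x+y=N$, it equals $1$ for $x=n$ and $0$ otherwise. Indeed, $x<n$ gives $\ell-y<0$, while for $x>n$ the index $\ell-y=x-n$ exceeds the degree. Since $\phi_{\rm start}$ depends only on the $N$ old weights, $\Lambda\phi_{\rm start}$ is the number of test subsets for which $\phi_{\rm start}=1$.

\emph{Step 2: exchanges do not decrease $\Lambda\phi$.} For an exchange of $a$ and $f$, we have $\Lambda\delta=2(\Lambda\phi'-\Lambda\phi)$, because $w$ and $w^\tau$ have the same law under $\E_u$. Reveal $w_a$ and $w_f$. Then go down each list, skipping $a$ and $f$, and reveal weights until $m+1$ zeros have been met in that list or it ends. A tail set with at most $m$ zeros contains only revealed items. This is true before and after the exchange, and under both $w$ and $w^\tau$. The revealed weights therefore determine $\delta$.

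The outcomes of this procedure partition the weight vectors into events of the type in~\eqref{eq:cylinder}, each with $x\le d(m+1)+2\le n+1$. On each of them $\delta$ is constant, and it is nonnegative by Lemma~\ref{lem:exchange}. Hence $\Lambda\delta\ge0$, and so $\Lambda\phi_{\rm start}\le\Lambda\phi_{\rm end}$.

\emph{Step 3: disjoint tails.} Extend the $N$ new weights in each list to an infinite Bernoulli($u$) sequence, independently across lists. Let $g_{j,r}$ count the ones in sequence $j$ that are preceded by exactly $r$ zeros. These counts are independent, with $\Prob[g_{j,r}=k]=(1-u)u^k$. The largest number of ones in a union of prefixes with at most $m$ zeros is $H(g)$. If it is at least $t$, we can shorten the prefixes until they contain exactly $t$ ones, and their total size is then at most $t+m\le N$. Thus $\phi_{\rm end}=\mathbf 1\{H(g)\ge t\}$. Padding $g$ with independent geometric variables to $n+1$ coordinates gives
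\[
\E_u\phi_{\rm end}=(1-u)^{n+1}\sum_{g\in\mathbb Z_{\ge0}^{n+1}}u^{\sum_i g_i}\,\mathbf 1\{H(g)\ge t\}.
\]
Therefore $\Lambda\phi_{\rm end}=\binom Nn\Prob[H(G)\ge t]$. Dividing by $\binom Nn$ proves~\eqref{eq:exact}.

\emph{Step 4: equality.} Take $\hat Y_i=0$. For $p=1$, let the $Y_i$ be a uniformly random ordering of $1,\dots,N$. The numbers of test points in the $n+1$ gaps formed by the calibration points have the law of $G$. An interval spanning $n-m$ consecutive calibration points has length $n-m-1$ plus the number of test points inside it. The shortest one therefore misses $H(G)$ test points, with gaps labeled inward from the two ends.

For general $p$, put $h=\lfloor N/d\rfloor\ge m+\ell+1$. Randomly order a population with one point at each distance $1,\dots,h$ on each of the $d$ coordinate half-axes of $\R^p$, and all remaining points at the origin. Each half-axis contains at least $m+1$ calibration points. Read the half-axes in turn from the outside, stopping each at its $(m+1)$-th calibration point, and then read the remaining points. The calibration and test labels appear in uniformly random order, so the runs of test points have the law of $G$. A feasible box with faces at calibration points has total length $dh$ minus the number of points it excludes. The shortest one thus excludes $m$ calibration points and $H(G)$ test points.
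\end{proof}

No dependence between the scores is worse than disjoint tails. In particular, CQR has the same guarantee as $L_1$. To evaluate it, let $\kappa_{d,m}=\E H(\xi)$, where $\xi$ has independent standard exponential coordinates. This constant does not depend on $n$.

\begin{corollary}\label{cor:mean}
In Thm.~\ref{thm:exact}, let $\hat q$ be a function of the calibration scores. Each test point is missed with probability at most $\E H(G)/\ell$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For $\ell=1$, this bound equals $d(m+1)/(n+1)$.
\item For $p=1$, with $S_a=\sum_{r=1}^a(G_{1,r}-G_{2,m+1-r})$, it equals
\[
\frac{m+2}{n+1}+\sum_{a=1}^m\frac{\E|S_a|}{2a\ell}\ \le\ \frac{m+2+\sqrt{2m(1+n/\ell)}}{n+1}.
\]
\item For i.i.d.\ data, the miscoverage conditional on the calibration set is stochastically at most $H(D)$, where $D$ is the vector of $n+1$ spacings of $n$ uniform points in $[0,1]$. Its mean is at most $\E H(D)=\kappa_{d,m}/(n+1)$, and
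\[
\kappa_{2,m}=m+1+(2m+1)\binom{2m}{m}4^{-m}=m+2\sqrt{m/\pi}+O(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By exchangeability, each test point is missed with probability $\E K/\ell$. For $\ell=1$, $H(G)$ indicates that the single unit falls in a labeled coordinate, which proves (a).

For (b), write
\begin{equation}\label{eq:walk}
H(G)=G_{1,0}+\sum_{r=0}^mG_{2,r}+\max_{0\le a\le m}S_a.
\end{equation}
The increments of $S$ are exchangeable and $S_a$ has a symmetric law, so Lemma~\ref{lem:walk}(a) gives the identity. We can generate $G$ as a multinomial vector with $\ell$ trials and random cell probabilities $D$. The increments are uncorrelated by symmetry, so
\[
\E S_a^2=a\Big(\frac{2\ell}{n+1}+\frac{2\ell(\ell-1)}{(n+1)(n+2)}\Big)\le\frac{2a\ell(n+\ell)}{(n+1)^2}.
\]
Cauchy--Schwarz and $\sum_{a\le m}a^{-1/2}\le2\sqrt m$ give the inequality.

For (c), let $\ell\to\infty$. Then $K/\ell$ converges almost surely to the conditional miscoverage, and $G/\ell$ converges in law to $D$. Stochastic order is preserved in the limit. The vector $\xi/\sum_i\xi_i$ has the law of $D$ and is independent of $\sum_i\xi_i$, so homogeneity gives $\kappa_{d,m}=(n+1)\E H(D)$.

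Finally, apply~\eqref{eq:walk} to $\xi$. Now $S_a$ has the law of $\Gamma(2B-1)$ for independent $\Gamma\sim{\rm Gamma}(2a)$ and $B\sim{\rm Beta}(a,a)$. Thus
\[
\frac{\E S_a^+}{a}=\frac{2(2a-1)!}{((a-1)!)^2}\int_{1/2}^1(2x-1)\big(x(1-x)\big)^{a-1}dx=\binom{2a}a4^{-a}.
\]
Lemma~\ref{lem:walk}(a) and the identity $\sum_{a=0}^m\binom{2a}a4^{-a}=(2m+1)\binom{2m}m4^{-m}$, which follows by induction, give $\kappa_{2,m}$. Stirling's formula gives the expansion.
\end{proof}

For one metric with $L_1$ scores, part (c) recovers the case treated by Frey~\cite{frey}, which we do not claim as new. Part (b) shows that independence can be replaced by an exchangeable test batch comparable in size to $n$. With a single test point, however, the worst-case miscoverage of the shortest interval is $2\alpha$.

\medskip\noindent\textbf{Limits on all tight rules.}
We next ask whether another tight rule can do better. Part (b) below extends a three-point example of Srinivas~\cite{srinivas}, given there for one particular rule.

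\begin{proposition}\label{prop:lower}
Let $d(m+1)<n$ and consider $L_1$ scores.
\begin{enumerate}[label=(\alph*)]
\item There is an i.i.d.\ law under which every tight rule, possibly randomized, has miscoverage at least $\kappa_{d,m}/(n+1)-\varepsilon$. Here $\varepsilon=0$ for $p=1$, and $\varepsilon=d\,\Prob[{\rm Bin}(n,1/d)\le m]$ otherwise. Moreover, $\kappa_{d,m}\ge m+\sqrt{pm}+p$.
\item Let $p=1$. Every deterministic tight rule that is invariant under permutations of the calibration set has miscoverage at least $2(m+1)/(n+1)$ for some exchangeable law of $n+1$ points.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\hat Y_i=0$ throughout.

(a) Let $Y_i$ be uniform on the $d$ unit segments from the origin along the coordinate half-axes. A box of total length at most $L_*$ has probability at most $L_*/d$. For $p=1$, the law is uniform on $[-1,1]$ and $1-L_*/2$ has the law of $H(D)$, which proves the bound.

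For general $p$, consider the event that every segment contains at least $m+1$ calibration points. It has probability at least $1-\varepsilon$. On it, $1-L_*/d=H(g)$, where $g_{j,0},\dots,g_{j,m}$ are the probabilities of the outermost gaps of segment $j$. With $k=d(m+1)$, these gaps have subprobability density $\frac{n!}{(n-k)!}(1-\sum_{j,r}g_{j,r})^{n-k}$ on the set where $\sum_rg_{j,r}<1/d$ for all $j$. This is the density of $k$ coordinates of $D$, restricted to that set. Since $H(D)\le1$ and $L_*\le d$, we get $\E[1-L_*/d]\ge\E H(D)-\varepsilon$.

For the last claim, $c_m=(2m+1)\binom{2m}m4^{-m}$ satisfies $c_0=1$ and $c_{m+1}/c_m=(2m+3)/(2m+2)$. Induction gives $c_m\ge\sqrt{m+1}$. Split $m$ as evenly as possible into $m_1,\dots,m_p$, so that $m_i+1\ge m/p$. Restricting the maximum in $H$ to these budgets for the $p$ pairs of scores gives $\kappa_{d,m}\ge\sum_i\kappa_{2,m_i}\ge m+p+\sqrt{pm}$.

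(b) For $0\le j\le2m+1$, let $A_j$ be the calibration set with $j$ copies of $-1$, $2m+1-j$ copies of $1$, and zeros otherwise. One of the nonzero values occurs at most $m$ times, so $L_*\le1$ and the rule must miss $-1$ or $1$. Let $J$ be the first $j$ for which it misses $1$, with $J=2m+2$ if there is none.

Randomly order $n+1$ points consisting of $J$ copies of $-1$, $2m+2-J$ copies of $1$, and zeros. If the test value is $1$, the rule sees $A_J$ and misses it. If the test value is $-1$, the rule sees $A_{J-1}$, covers $1$, and therefore misses $-1$. All $2m+2$ nonzero test values are missed.
\end{proof}

For one metric, the shortest interval is therefore exactly minimax among all tight rules under independence. Under exchangeability of $n+1$ points, it is exactly minimax among deterministic permutation-invariant tight rules.

\medskip\noindent\textbf{A randomized rule.}
The doubling occurs because removing the test point can move the interval away from that point. To prevent this, we optimize on a random half of the calibration set. We choose its budget large enough to ensure tightness, and stabilize the budget by rounding to a randomly shifted grid, a device used in replicable learning~\cite{ilps}.
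\begin{enumerate}
\item Mark each calibration point independently with probability $1/2$. Let $T$ be the marked set, and let $\hat x(q)$ and $\hat y(q)$ count the marked and unmarked calibration points rejected by $q$.
\item Compute $\hat R=\max_q\min\{\hat x(q),\,m-\hat y(q)\}$, a nonnegative integer.
\item Put $\Delta=\lceil\sqrt m\rceil$ and draw $\Theta$ uniformly from $\{0,\dots,\Delta-1\}$. Let $r$ be the smallest element of $\Theta+\Delta\mathbb Z$ that is at least $\hat R$.
\item Return the shortest box computed from $T$ with budget $r$. If $r\ge|T|$, return the empty box, with all adjustments $-\infty$.
\end{enumerate}

\begin{theorem}\label{thm:random}
Let $2d\le m<n$. For every outcome of its randomization, this rule is tight and its total length does not depend on the bias. If $Z_1,\dots,Z_{n+1}$ are exchangeable, its miscoverage is at most
\[
\frac{m+4\sqrt{2dm}+20d}{n+1}.
\]
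In particular, for one metric it satisfies~\eqref{eq:goal} with miscoverage at most $(m+8\sqrt m+40)/(n+1)$.
\end{theorem}
\begin{proof}
\emph{Step 1: length.} Since $\hat x(q^*)+\hat y(q^*)\le m$, we have $r\ge\hat R\ge\hat x(q^*)$. Hence $q^*$ is feasible in the final optimization, and the output has total length at most $L_*$. A bias leaves $\hat R$ unchanged and translates the returned adjustment by a vector with sum zero.

\emph{Step 2: uniform deviations.} By exchangeability, we may fix the $n+1$ score vectors and choose the test index uniformly. Mark all $n+1$ points independently, and let $x(q)$ and $y(q)$ count the marked and unmarked ones rejected by $q$. Put $\lambda=\sqrt{d/(2m)}\le1/2$ and
\[
V_\pm=\max_q\big\{\pm(x(q)-y(q))-\lambda(x(q)+y(q))\big\}\ge0.
\]
Each of $V_\pm$ is at most the largest weight of a tail set, for i.i.d.\ weights uniform on $\{1-\lambda,-1-\lambda\}$. Give the new items independent weights with the same law, and take expectations in Lemma~\ref{lem:exchange} with $\psi(s,v)=\mathbf 1\{v>t\}$. After all exchanges, we find that $V_\pm$ is stochastically at most a sum of $d$ random walk suprema. Lemma~\ref{lem:walk}(b) gives
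\begin{equation}\label{eq:V}
\E V_\pm\le\frac d{2\lambda}=\lambda m.
\end{equation}

Let $R=\max_q\min\{x(q),m-y(q)\}$. Bounding the minimum by the average with weights $(1-\lambda)/2$ and $(1+\lambda)/2$ gives $2R\le(1+\lambda)m+V_+$. Also, by the definition of $V_-$, an adjustment that rejects at most $s$ marked points rejects at most
\[
U(s)=\frac{(1+\lambda)s+V_-}{1-\lambda}
\]
unmarked points. This includes the empty box, since a finite $q$ can also reject every point. By~\eqref{eq:V},
\begin{equation}\label{eq:U}
2\,\E U(R)\le\frac{(1+\lambda)(1+2\lambda)+2\lambda}{1-\lambda}\,m=\frac{1+5\lambda+2\lambda^2}{1-\lambda}\,m.
\end{equation}

\emph{Step 3: leaving one point out.} Let $q^{(i)}$ be the output when $i$ is the test index, using the same marks and the same $\Theta$ for all $i$. It does not depend on the mark of $i$. Therefore
\[
(n+1)\,\Prob[\text{miss}]=2\,\E M,\qquad M=\#\{i\text{ unmarked}:q^{(i)}\text{ rejects }Z_i\}.
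\]
For every unmarked $i$, the rule sees the same set $T$. Removing $i$ leaves $x(q)$ unchanged and lowers $y(q)$ by at most one, so $\hat R\in\{R,R+1\}$.

Let $\rho$ be the smallest grid point strictly above $R$. If $R$ is off the grid, all unmarked indices use budget $\rho$ and hence the same adjustment. If $R$ is on the grid, they use at most two adjustments, with budgets $R$ and $\rho$. Consequently,
\[
M\le U(\rho)+\mathbf 1\{R\in\Theta+\Delta\mathbb Z\}\,U(R).
\]
Given the marks, $\rho-R$ is uniform on $\{1,\dots,\Delta\}$, and $R$ is on the grid with probability $1/\Delta$. Hence
\[
2\,\E M\le\Big(1+\frac1\Delta\Big)\,2\,\E U(R)+\frac{1+\lambda}{1-\lambda}(\Delta+1).
\]
Since $d\ge2$, we have $1/\Delta\le\lambda$ and $\Delta+1\le\sqrt m+2\le(\lambda+2\lambda^2)m$. Using~\eqref{eq:U} and then $\lambda\le1/2$,
\[
2\,\E M\le\frac{(1+\lambda)(1+6\lambda+4\lambda^2)}{1-\lambda}\,m
=\Big(1+8\lambda+\frac{18\lambda^2+4\lambda^3}{1-\lambda}\Big)m\le(1+8\lambda+40\lambda^2)\,m.
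\]
The last expression equals $m+4\sqrt{2dm}+20d$.
\end{proof}

Combining this with Prop.~\ref{prop:lower}(a), let $p=1$, $m\ge4$ and $2m+2<n$. The smallest worst-case miscoverage $\alpha_*$ of a tight rule, over exchangeable laws of $n+1$ points, satisfies
\[
m+1+\sqrt{m+1}\ \le\ \kappa_{2,m}\ \le\ (n+1)\,\alpha_*\ \le\ m+8\sqrt m+40.
\]
For $m<4$, the shortest interval already meets the upper bound. For several metrics, the order $\sqrt{dm}+d$ of the excess is also optimal once $(n+1)\varepsilon\le1$. This holds for all large $n$ when $d$ and $m$ are fixed.

\section{Numerical Examples}

The numbers below are evaluations of our formulas. We ran no new imaging experiments.

\begin{table}[h]
\centering
\begin{tabular}{@{}rrrrrr@{}}
\toprule
 & Symmetric & \multicolumn{3}{c}{Shortest interval} & Randomized\\
\cmidrule(lr){3-5}
$m$ & (not tight) & i.i.d. & $\ell=n$ & $\ell=1$ & $\ell=1$\\
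\midrule
10 & 11 & 14.7 & $\le18.4$ & 22 & $\le75.3$\\
100 & 101 & 112.3 & $\le122$ & 202 & $\le220$\\
1000 & 1001 & 1036.7 & $\le1065.3$ & 2002 & $\le1293$\\
10000 & 10001 & 10113.8 & $\le10202$ & 20002 & $\le10840$\\
\bottomrule
\end{tabular}
\caption{\textbf{The coverage cost of removing the bias term.} Entries are $n+1$ times the worst-case miscoverage for one metric, with $n>2m+2$.}
\label{tab:cost}
\end{table}

\noindent\textbf{Setup.} The radiotherapy study in~\cite{cheung} uses CQR scores, $35$ calibration patients, $5$ test patients and a $90\%$ coverage target. Each asymmetric adjustment has rank $\lceil0.95\cdot36\rceil=35$, so it rejects no calibration point. We compare it with the shortest interval at budget $m=1$.

\medskip\noindent\textbf{Results.} For independent patients, the shortest interval has miscoverage at most $\kappa_{2,1}/36=3.5/36<0.1$. It is never longer than the asymmetric interval, and it is strictly shorter whenever the largest lower or upper score is unique. For random splits of an arbitrary fixed cohort of $40$, the exact worst case is instead
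\[
\frac4{36}-\frac{\E\min(G_{1,1},G_{2,1})}{5}
=\frac19-\frac{\binom{38}{35}+\binom{36}{35}}{5\binom{40}{35}}\approx0.1085.
\]
The difference between independence and exchangeability thus decides whether the target is guaranteed. Tab.~\ref{tab:cost} shows larger budgets.

\medskip\noindent\textbf{Practical Recommendation.} With independent cases or a large exchangeable test batch, choose the largest $m$ for which Cor.~\ref{cor:mean} meets the target, and report the shortest box. With a single exchangeable test point, the bound for the randomized rule is better only at large budgets. In both cases, the length guarantee is relative to symmetric intervals with the same budget $m$. Prop.~\ref{prop:lower} shows that it cannot be had at their miscoverage $(m+1)/(n+1)$.

\section{Conclusion}

The term $2|b|$ in the length bound of Cheung et al.\ can be removed under exchangeability alone, for both $L_1$ and CQR scores. We determined the exact worst-case law of the misses of the shortest interval. We also showed that randomization reduces the excess miscoverage with one test point from $\alpha$ to the optimal order $\sqrt{\alpha/n}$. The best constant in the randomized result remains open: for one metric, the coefficient of $\sqrt m$ lies between $2/\sqrt\pi$ and $8$.

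\end{document}
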